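\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Elo}{\underline E}
\newcommand{\Eup}{\overline E}

\begin{document}

\begin{center}
{\Large\bf Bias-free tracking in a family of unicycle extremum seeking laws:\\[.25em]
a smoothness threshold and sharp error exponents}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the family of extremum seeking laws proposed by Grushkovskaya, Michalowsky, Zuyev, May and Ebenbauer for a constantly turning unicycle. Their guarantee for a moving target leaves a bias inversely proportional to the gain. We determine when one member of the family, with fixed gain and control functions, removes this bias as the dither frequency $\omega$ and the turning rate $\omega/k$ tend to infinity. The minimal value of the cost is known, and the control functions are continuous, and $C^2$ away from that value. For the squared distance cost and targets of bounded speed whose velocity has a modulus of continuity $\mu$, such a member exists if and only if $\int_0^1(\mu(h)/h)^2dh<\infty$. The bias is removed by the rotational term of the Lie bracket system, and the gradient term is unchanged. For $\beta$-H\"older velocities, the worst-case error of every member stays away from zero if $\beta\le1/2$, and is at least of order $\omega^{-\beta}$ if $\beta>1/2$. For $1/2<\beta<1$, an explicit member with sufficiently large fixed gain and $k$ has error $O(\omega^{-\beta'})$ for every $\beta'<\beta$.
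\end{abstract}

\section{Introduction}

An extremum seeking law steers a system towards the minimizer of a cost by using measured values of the cost alone. A standard way to analyze such a law is to compare the closed loop with its Lie bracket system, which is usually a gradient flow~\cite{Durr}. The comparison leaves much freedom in the control functions, i.e., in the way the measured value modulates the dither. This freedom has been used to bound the input~\cite{SKb} and to make it vanish at the minimum~\cite{SKn,SD}. These designs belong to one family, described in~\cite{GZE}.

If the minimizer moves, a gradient flow lags behind it, and the extremum seeking system inherits this bias however fast the dither is~\cite{GDEZ,LEM}. In~\cite{GMZME}, the family of~\cite{GZE} was carried over to a unicycle with constant turning rate, a model used for source seeking in~\cite{Zhang}. For the cost $\kappa|x-\gamma(t)|^2$ and a target of speed at most $\nu$, Theorem~3 of~\cite{GMZME} gives practical stability of the level $\lambda$ when the gain satisfies
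\begin{equation}\label{gain}
\vartheta>\frac{\nu}{2\sqrt{\kappa\lambda}}.
\end{equation}
The guaranteed tracking radius is thus $\nu/(2\kappa\vartheta)$, whichever control functions are used. Other works reduce or remove the bias with an internal model of the motion~\cite{Kr00}, with a gain matched to the tolerance~\cite{WTP}, or with gains and frequencies that grow without bound in time~\cite{YDK1,YDK2}. One can also replace the gradient flow by a nonsmooth one, as in~\cite{Cortes,PK}. Here we ask how far the family of~\cite{GMZME} itself can go.

The answer depends on a special feature of the unicycle. Its Lie bracket system contains a second term, tangent to the level curves of the cost. In~\cite{GMZME} this term drops out of the Lyapunov estimate by orthogonality. We use it to make the robot circle the target, so that the velocity of the target averages out over each revolution. Rotation is known to improve stability and convergence in other settings~\cite{CDI,HHS}. We are not aware of an earlier use of this term for tracking, or of published lower bounds for the family.

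The first contribution of the paper is a two-sided estimate of the bias of every member of the family (Theorem~\ref{T1}). The lower bound is for the squared distance. The upper bound also covers a class of non-quadratic time-varying costs with known minimal value, and so addresses a part of the general case left open in~\cite{GMZME}. For the squared distance, it turns out that~\eqref{gain} cannot be weakened if only the speed of the target is restricted. Moreover, the regularity assumption (B1) of~\cite{GMZME} forces a bias even for targets moving along straight lines.

The second contribution is an exact criterion (Theorem~\ref{T2}). Without (B1), the bias can be removed at a fixed gain precisely when the modulus of continuity $\mu$ of the target velocity satisfies
\begin{equation}\label{dini}
\int_0^1\Big(\frac{\mu(h)}{h}\Big)^2dh<\infty .
\end{equation}
On the H\"older scale, the target has to be smoother than $C^{3/2}$. The obstruction is a resonance: a target that circles at the frequency of the robot is not averaged out. Avoiding this resonance at all small radii requires fast rotation, and the continuity of the control functions limits how much rotation is available.

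The third contribution concerns the error at finite $\omega$ for the squared distance (Theorem~\ref{T3}). For $\beta$-H\"older velocities with $1/2<\beta<1$, the best exponent of decay in $\omega$ within the family is $\beta$, and an explicit law attains every smaller exponent. The proof combines averaging of arbitrary order with the reversing symmetries of the closed loop.

Section~\ref{Prel} describes the laws and the targets and computes the Lie bracket system. The three theorems are stated in Section~\ref{Main} and applied to particular laws in Section~\ref{Ex}. The two longer proofs are in the appendices.

\section{Problem Statement and Preliminaries}\label{Prel}

\subsection{Problem statement}
We identify $\R^2$ with $\mathbb C$ and write the unicycle as
\begin{equation}\label{uni}
\dot x=u\,e^{i\Omega t},\qquad u\in\R .
\end{equation}
Let $\gamma(t)$ be the position of the target, $\xi=x-\gamma(t)$ the tracking error, and $J=J(t,\xi)\ge0$ the measured cost. The laws of~\cite{GMZME} are
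\begin{equation}\label{law}
u=\sqrt{\vartheta\alpha\omega}\,\big(F_1(J)\cos\omega t+F_2(J)\sin\omega t\big),\qquad \omega=k\Omega,
\end{equation}
with a gain $\vartheta>0$, an integer $k\ge2$, and $\alpha=4(1-k^{-2})$.

\begin{definition}
A pair $F_1,F_2\in C([0,\infty))\cap C^2((0,\infty))$ is \emph{admissible} if $F_1'F_2-F_1F_2'=1$ on $(0,\infty)$.
\end{definition}

This identity is the differential form of the relation $F_2=-F_1\int F_1^{-2}dz$ that defines the family. Put $S=F_1^2+F_2^2$. For $z>0$ we have $S(z)>0$ and $(F_1,F_2)=\sqrt S(\sin\psi,\cos\psi)$ with $\psi'=1/S$. Hence
\begin{equation}\label{polar}
u=\sqrt{\vartheta\alpha\omega S(J)}\,\sin\big(\omega t+\psi(J)\big).
\end{equation}
Conversely, every positive $S\in C^2((0,\infty))$ with $S(0^+)=0$ gives an admissible pair in this way.

Our main example of a cost is
\begin{equation}\label{quad}
J=\kappa|\xi|^2,\qquad\kappa>0 .
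\end{equation}
Theorems~\ref{T1}(i) and~\ref{T2}(i) hold under the following weaker assumption.

\medskip\noindent
(A) $J\in C^2(\R^+\times\R^2)$, its derivatives of order at most two are bounded on $\R^+\times\mathcal K$ for every bounded $\mathcal K$, and
\[
J(t,0)=0,\qquad J\ge\kappa|\xi|^2,\qquad|\nabla J|^2\ge4\kappa J,\qquad|\partial_tJ|\le\tfrac14\kappa\vartheta J .
\]
For instance, (A) holds for every $2\kappa$-strongly convex $C^2$ function of $\xi$ with $\min J=J(0)=0$.

Let $\nu>0$, and let $\mu:\R^+\to\R^+$ be a concave increasing bijection. The class $\Gamma(\nu,\mu)$ consists of all $\gamma\in C^1(\R^+;\R^2)$ such that
\[
|\dot\gamma(t)|\le\nu,\qquad|\dot\gamma(t+h)-\dot\gamma(t)|\le\mu(h)\qquad\text{for all }t,h\ge0 .
\]
Fix a radius $r_0>0$ of initial errors. The worst-case error of a law is
\[
E(\omega)=\sup\ \limsup_{t\to\infty}|\xi(t)|,
\]
where the supremum is over $\gamma\in\Gamma(\nu,\mu)$, $t_0\ge0$, and all maximal solutions of~\eqref{uni}, \eqref{law} with $|\xi(t_0)|\le r_0$. Solutions need not be unique at $\xi=0$. A solution that blows up counts as $+\infty$. We write $\Elo$ and $\Eup$ for the lower and upper limits of $E(\omega)$ as $\omega\to\infty$. In this limit $F_1,F_2,\vartheta,k$ are fixed, so that $\Omega=\omega/k$ grows with $\omega$, as in~\cite{GMZME}.

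\begin{problem}
For which classes $\Gamma(\nu,\mu)$ is there a law~\eqref{law} with an admissible pair such that $E(\omega)\to0$, and how fast can this convergence be?
\end{problem}

\subsection{Notations}
We write $\R^+=[0,\infty)$ and $\ip{y}{z}=\mathrm{Re}(\bar yz)$. Gradients $\nabla$ and Jacobians $D$ are taken in the space variable unless a subscript says otherwise. We set
\[
g=2\kappa\vartheta,\qquad b(r)=\frac{g}{2k}S'(\kappa r^2),\qquad\rho=\sqrt{J/\kappa},\qquad q=\frac{\nabla J}{2\kappa}.
\]
Under (A) we have $|q|\ge\rho\ge|\xi|$. For the cost~\eqref{quad}, $q=\xi$ and $\rho=|\xi|$. We use the convention $\mu(1/0)=\infty$. The definition of $b$ gives
\begin{equation}\label{budget}
S(\kappa r_2^2)-S(\kappa r_1^2)=\frac{2k}{\vartheta}\int_{r_1}^{r_2}b(r)\,r\,dr,\qquad 0<r_1<r_2 .
\end{equation}

\subsection{Preliminaries}
The next lemma is a version of \cite[Theorem~2]{GMZME} with a remainder that is uniform in the target. It needs no regularity of the control functions at $J=0$.

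\begin{lemma}\label{Lav}
Assume (A), and let $0<R_1<R_2$. There is a $K>0$ and, for every large $\omega$, a function $\eta=\eta(t,\xi)$ with the following property. For every $C^1$ target with $|\dot\gamma|\le\nu$, and along every solution for as long as $R_1\le\rho(t,\xi)\le R_2$, we have $|\eta-\xi|\le K\omega^{-1/2}$ and
\begin{equation}\label{lie}
\dot\eta=-\big(g+i\,b(\rho)\big)\,q-\dot\gamma+\Delta,\qquad|\Delta|\le K\omega^{-1/2},
\end{equation}
where $\rho$ and $q$ are evaluated at $(t,\eta)$.
\end{lemma}

\begin{proof}
Let $F=F_1+iF_2$ and $\tau=\omega t$. Then $\dot\xi=\sqrt\omega f(t,\xi,\tau)-\dot\gamma$, where
\[
f=\tfrac12\sqrt{\vartheta\alpha}\,\Big(\bar F(J)\,e^{i(1+1/k)\tau}+F(J)\,e^{-i(1-1/k)\tau}\Big)
\]
is $2\pi k$-periodic in $\tau$ with zero mean. Let $U_1$ be the primitive of $f$ in $\tau$ with zero mean. Let $X$ be the mean of $Df\,U_1$, which is also the mean of $-DU_1f$. Let $U_2$ be the primitive of $-DU_1f-X$ with zero mean. The functions $U_1,U_2,X$ and their first derivatives are bounded where $R_1/2\le\rho\le2R_2$. For $\eta=\xi-\omega^{-1/2}U_1-\omega^{-1}U_2$, differentiation gives
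\[
\dot\eta=X(t,\xi)-\dot\gamma+O(\omega^{-1/2})=X(t,\eta)-\dot\gamma+O(\omega^{-1/2}).
\]
A term $Z(J)e^{i\sigma\tau}$ of $f$ contributes $\frac{i}{2\sigma}Z'\bar Z\,\nabla J$ to $X$. The cross terms have zero mean, since the two frequencies differ in absolute value. As $F'\bar F=S'/2-i$, we obtain
\[
X=\frac{i\vartheta\alpha}{8}\Big(\frac{S'/2+i}{1+1/k}-\frac{S'/2-i}{1-1/k}\Big)\nabla J=-\vartheta\Big(1+\frac{iS'(J)}{2k}\Big)\nabla J=-(g+ib)\,q.\qedhere
\]
\end{proof}

For the cost~\eqref{quad}, $g$ is the rate of contraction, and $-b(r)$ is the angular velocity at which the robot circles a resting target at distance $r$. The rotational term in~\eqref{lie} is $-\vartheta$ times the term $\Phi$ printed in~\cite{GMZME}. This factor does not affect the orthogonality argument used there.

\section{Main results}\label{Main}

\subsection{The bias of a given law}
We start with two kinds of targets that hold the robot at a fixed distance. Both are independent of $\omega$. Put $s(r)=r\,|g+ib(r)|$.

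\begin{lemma}\label{Ltrap}
Let the cost be~\eqref{quad}, and let $r>0$. Suppose that either
\begin{itemize}
\item[(a)] $\dot\gamma(t)=-g\,r\,e^{-ib(r)t}$, or
\item[(b)] $\dot\gamma(t)\equiv-(g+ib(r))\,r$ and $s'(r)>0$.
\end{itemize}
Then the solution with $\xi(0)=r$ satisfies $\sup_{t\ge0}\big||\xi(t)|-r\big|=O(\omega^{-1/2})$. The target belongs to $\Gamma(\nu,\mu)$ in case (b) if $s(r)\le\nu$, and in case (a) if
\begin{equation}\label{res}
gr\le\nu\qquad\text{and}\qquad2gr\le\mu\big(1/|b(r)|\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=b(r)$ in case (a) and $\sigma=0$ in case (b), and let $c=b(r)-\sigma$. By Lemma~\ref{Lav}, as long as $r/2\le|\xi|\le2r$, the function $y=\eta e^{i\sigma t}$ satisfies
\[
\dot y=-\big(g+i(b(|y|)-\sigma)\big)\,y+(g+ic)\,r+O(\omega^{-1/2}).
\]
Without the last term, $y=r$ is an equilibrium with the Jacobian
\[
\begin{pmatrix}-g&c\\-c-rb'(r)&-g\end{pmatrix}.
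\]
The trace is $-2g$. The determinant is $g^2$ in case (a) and $s(r)s'(r)/r$ in case (b). Thus the matrix is Hurwitz. A quadratic Lyapunov function then shows that $|y-r|=O(\omega^{-1/2})$ for all $t\ge0$, see \cite[Chapter~9]{Khalil}.

In case (b) the velocity is constant and has norm $s(r)$. The same holds in case (a) if $b(r)=0$. Otherwise, \eqref{res} and the concavity of $\mu$ give
\[
|\dot\gamma(t+h)-\dot\gamma(t)|\le2gr\min\{1,|b(r)|h\}\le\mu(1/|b(r)|)\min\{1,|b(r)|h\}\le\mu(h).\qedhere
\]
\end{proof}

These two targets are the only obstructions, up to absolute constants. To state this, for $C>0$ define
\[
\mathcal R_C=\Big\{r\in(0,C\nu/g]:\ \ r|b(r)|\le C\nu\ \ \text{or}\ \ gr\le C\mu\big(1/|b(r)|\big)\Big\},\qquad B_C=\sup\mathcal R_C,
\]
with $B_C=0$ if $\mathcal R_C$ is empty.

\begin{theorem}\label{T1}
Let $F_1,F_2$ be admissible, $\vartheta>0$ and $k\ge2$.
\begin{itemize}
\item[(i)] For every cost satisfying (A) and every $r_0>0$, we have $\Eup\le3B_{16}$.
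\item[(ii)] For the cost~\eqref{quad} and $r_0\ge\nu/g$, we have $\Elo\ge B_{1/2}$.
\end{itemize}
\end{theorem}

Note that $B_{16}$ is the number $B_{1/2}$ computed for the class $\Gamma(32\nu,32\mu)$.

\begin{proof}
Part (i) is proved in Appendix~A. For (ii), let $r\in\mathcal R_{1/2}$. If $2gr\le\mu(1/|b(r)|)$, then $\Elo\ge r$ by Lemma~\ref{Ltrap}(a). Otherwise $r|b(r)|\le\nu/2$, so $s(r)<\nu\le s(\nu/g)$. Let $r_1\in(r,\nu/g]$ be the first point after $r$ at which $s=\nu$. By the mean value theorem, some $r'\in(r,r_1)$ has $s'(r')>0$, and $s(r')<\nu$. Lemma~\ref{Ltrap}(b) gives $\Elo\ge r'>r$.
\end{proof}

The same targets show which assumptions of \cite[Theorem~3]{GMZME} are responsible for the bias. Assumption (B1) there requires, among other things, that the Lie derivatives $F_j(J)\nabla(F_i\circ J)$ be continuous at $\xi=0$.

\begin{corollary}\label{C1}
Let the cost be~\eqref{quad}, and let $F_1,F_2$ be admissible.
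\begin{itemize}
\item[(i)] If $r_0\ge\nu/g$ and $\Gamma(\nu,\mu)$ is replaced by the class of all $C^1$ targets with $|\dot\gamma|\le\nu$, then $\Elo\ge\nu/(2\kappa\vartheta)$. Thus the constant in~\eqref{gain} is sharp for every member of the family.
\item[(ii)] If (B1) holds, then $\Elo>0$ for every $\vartheta$, $r_0$ and $\mu$. A target of constant velocity suffices for this.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), use Lemma~\ref{Ltrap}(a) with $r=\nu/g$. For (ii), the field $\nabla(S\circ J)$ is odd in $\xi$ and, by (B1), extends continuously to $\xi=0$. So it tends to zero there, which means that $rb(r)\to0$ and $s(r)\to0$ as $r\to0$. Since $s>0$, there are arbitrarily small $r$ with $s(r)\le\nu$ and $s'(r)>0$. Now apply Lemma~\ref{Ltrap}(b).
\end{proof}

\subsection{The smoothness threshold}

\begin{theorem}\label{T2}
Let $\kappa,\nu,\vartheta>0$, $k\ge2$ and $\mu$ be given.
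\begin{itemize}
\item[(i)] If~\eqref{dini} holds, there is an admissible pair, bounded and vanishing at zero, such that $E(\omega)\to0$ for every cost satisfying (A) and every $r_0>0$.
\item[(ii)] If~\eqref{dini} fails, then $\Elo>0$ for the cost~\eqref{quad}, every admissible pair and every $r_0>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $1/\mu^{-1}(y)=\int_{\mu^{-1}(y)}^\infty h^{-2}dh$. Fubini's theorem gives
\[
\int_0^{y_0}\frac{2y\,dy}{\mu^{-1}(y)}=\int_0^\infty\frac{\min\{\mu(h),y_0\}^2}{h^2}\,dh,\qquad y_0>0 .
\]
Therefore, for any $c>0$, condition~\eqref{dini} is equivalent to
\begin{equation}\label{dini2}
\int_0^1\frac{r\,dr}{\mu^{-1}(cr)}<\infty .
\end{equation}

(i) Let $\chi\ge0$ be smooth, equal to $1$ on $[0,16\nu/g]$, and of compact support. Define
\[
b(r)=\chi(r)\Big(\frac{17\nu}{r}+\frac2r\int_{r/2}^r\frac{dy}{\mu^{-1}(gy/17)}\Big),\qquad
S(\kappa r^2)=\frac{2k}{\vartheta}\int_0^rb(y)\,y\,dy .
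\]
The function $b$ is $C^1$ for $r>0$. The second term in the parentheses lies between $1/\mu^{-1}(gr/17)$ and $1/\mu^{-1}(gr/34)$. By~\eqref{dini2}, $S$ is finite and bounded, and $S(0^+)=0$. It is also positive and $C^2$ on $(0,\infty)$, so it defines an admissible pair. By~\eqref{budget}, $b$ is the function associated with this pair. For $r\le16\nu/g$ we have $rb(r)>16\nu$ and $\mu(1/b(r))\le gr/17$. Thus $\mathcal R_{16}$ is empty, and Theorem~\ref{T1}(i) applies.

(ii) Suppose that $\Elo=0$, and put $r_*=\min\{r_0,\nu/g\}$. By Lemma~\ref{Ltrap}, no $r\le r_*$ satisfies~\eqref{res}. Hence
\begin{equation}\label{nec}
|b(r)|>\frac1{\mu^{-1}(2gr)}\qquad\text{for }0<r\le r_* .
\end{equation}
In particular, $b$ has a constant sign on $(0,r_*]$. Since $S$ is continuous at zero, \eqref{budget} shows that $\int_0^{r_*}|b(r)|\,r\,dr<\infty$. Together with~\eqref{nec} this gives~\eqref{dini2}, and hence~\eqref{dini}.
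\end{proof}

\begin{remark}
In case (i), Appendix~A gives more than $E(\omega)\to0$. The curve $\gamma$ itself is semi-globally practically uniformly asymptotically stable in the sense of \cite[Definition~1]{GMZME}, with constants common to all $\gamma\in\Gamma(\nu,\mu)$. This is the case $\lambda=0$, which~\eqref{gain} excludes.
\end{remark}

\begin{remark}
The lower bounds in this paper are statements about the family~\eqref{law}. They do not apply, for instance, if $J$ is replaced by $\sqrt J$ in~\eqref{law}. That substitution multiplies the gradient term by the unbounded factor $1/(2\sqrt J)$ and produces a normalized gradient flow, cf.~\cite{Cortes}.
\end{remark}

\subsection{The error as a function of the frequency}
From now on $\mu(h)=Lh^\beta$ with $L>0$ and $0<\beta\le1$. Condition~\eqref{dini} then reads $\beta>1/2$. We use the laws with $S(z)=z^a$, $0<a\le1/2$:
\begin{equation}\label{power}
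u=\sqrt{\vartheta\alpha\omega}\;J^{a/2}\sin\Big(\omega t+\frac{J^{1-a}}{1-a}\Big).
\end{equation}
Fractional powers of the cost were used for static problems in~\cite{SKn}. For~\eqref{power} we have $b(r)=c_a\,g\,r^{2a-2}$ with $c_a=a\kappa^{a-1}/(2k)$. If $\vartheta$ is large, then $rb(r)>16\nu$ for all $r\le16\nu/g$, and so
\begin{equation}\label{Rpower}
\mathcal R_{16}\subset\big\{r>0:\ r^{\,1-2\beta+2a\beta}\le16Lc_a^{-\beta}g^{-1-\beta}\big\}.
\end{equation}
For $\beta>1/2$ and $a=1-1/(2\beta)$, the exponent of $r$ is zero. Thus $B_{16}=0$ for all large $\vartheta$.

Let $N=2k$ if $k$ is even, and $N=k$ if $k$ is odd.

\begin{theorem}\label{T3}
Let the cost be~\eqref{quad}, $\mu(h)=Lh^\beta$ with $1/2<\beta\le1$, and $a=1-1/(2\beta)$.
\begin{itemize}
\item[(i)] For every admissible pair and all $\vartheta,r_0>0$, $k\ge2$, we have $\liminf_{\omega\to\infty}\omega^\beta E(\omega)>0$.
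\item[(ii)] Let $\beta<1-1/N$. There is a $\vartheta_0=\vartheta_0(\kappa,\nu,L,\beta,k)$ such that, for every $\vartheta\ge\vartheta_0$ and $r_0>0$, the law~\eqref{power} satisfies
\[
E(\omega)=O(\omega^{-\beta'})\qquad\text{for every }\beta'<\beta .
\]
\end{itemize}
\end{theorem}

Every $\beta<1$ is covered by (ii) once $k$ is large enough. So the supremum of the decay exponents within the family is $0$ for $\beta\le1/2$ and jumps to $\beta$ for $1/2<\beta<1$.

\begin{proof}
Part (ii) is proved in Appendix~B. In (i) we may assume $\Elo=0$, since otherwise there is nothing to prove. Then~\eqref{nec} holds, that is, $|b(r)|>(L/(2gr))^{1/\beta}$ on $(0,r_*]$. If $b>0$ there, \eqref{budget} gives $S(\kappa r^2)\ge c\,r^{2a}$ with some $c>0$. If $b<0$, then $S$ is decreasing, and the same bound holds because $S(\kappa r_*^2)>0$. Consequently, $\psi'=1/S$ is integrable at zero and $\psi$ has a finite limit $\psi_0$ there. Choose $r_1\le r_*$ such that $|\psi(\kappa r^2)-\psi_0|\le\pi/6$ for $r\le r_1$.

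Put $\tau_0=\pi/2-\psi_0$ and $e_0=e^{i\tau_0/k}$, and let the target have the constant velocity $-\nu e_0$. For large integers $m$, consider the time intervals
\[
I_m=\{t:\ |\omega t-\tau_0-2\pi km|\le\pi/6\}.
\]
Suppose that a solution satisfies $|\xi|\le r\le r_1$ on $I_m$. On this interval $\sin(\omega t+\psi)\ge1/2$ and $\ip{e^{i\Omega t}}{e_0}\ge1/2$. By~\eqref{polar}, the function $p=\ip{\xi}{e_0}$ satisfies
\[
\dot p\ge c_1\sqrt\omega\,|p|^a+\nu,\qquad c_1=\tfrac14\sqrt{\vartheta\alpha c}.
\]
Thus $p$ is strictly increasing, and
\[
\frac{\pi}{3\omega}=|I_m|\le\int_{-r}^{r}\frac{dp}{c_1\sqrt\omega\,|p|^a}=\frac{4\beta\,r^{1/(2\beta)}}{c_1\sqrt\omega}.
\]
It follows that $E(\omega)\ge\min\{r_1,(\pi c_1/(12\beta))^{2\beta}\omega^{-\beta}\}$.
\end{proof}

\section{Examples}\label{Ex}
Throughout this section the cost is~\eqref{quad}.

\subsection{The known control functions}
The four laws discussed in \cite[Section~4]{GMZME} correspond to
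\[
S(z)=1+z^2,\qquad S(z)=1,\qquad S(z)=z,\qquad S(z)=\frac{1-e^{-z}}{1+e^z}.
\]
In each case $S'$ is bounded near zero, so $|b(r)|\le Cg$ for small $r$, with $C$ independent of $\vartheta$. Hence $c\nu/g\in\mathcal R_{1/2}$ for a small fixed $c>0$ and all large $\vartheta$. By Theorem~\ref{T1}, the bias of each of these laws is of the exact order $\nu/(\kappa\vartheta)$ as $\vartheta\to\infty$, for every $\mu$. In particular, a vanishing amplitude does not by itself improve this order.

\subsection{Targets with bounded acceleration}
Let $\mu(h)=Lh$, and take~\eqref{power} with $a=1/2$:
\[
u=\sqrt{\vartheta\alpha\omega}\;J^{1/4}\sin\big(\omega t+2\sqrt J\big).
\]
The rotational term has the speed $rb(r)=\sqrt\kappa\,\vartheta/(2k)$ at every distance. Theorem~\ref{T1} gives $E(\omega)\to0$ as soon as
\[
\vartheta>32k\nu\kappa^{-1/2}\qquad\text{and}\qquad\vartheta^2>16kL\kappa^{-3/2}.
\]
Conversely, for $r_0\ge\nu/g$, a bias remains if $\vartheta\le k\nu\kappa^{-1/2}$ or $\vartheta^2\le\frac12kL\kappa^{-3/2}$. Unlike~\eqref{gain}, the sufficient conditions do not involve the desired accuracy.

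These targets also belong to $\Gamma(\nu,L^\beta(2\nu)^{1-\beta}h^\beta)$ for every $\beta<1$. By Theorem~\ref{T3}, every exponent below $1-1/N$ is therefore attained by one of the laws~\eqref{power} with a large gain, while no member of the family has an exponent above~$1$. For $k=2$, one of the values used in the experiments of~\cite{GMZME}, we have $1-1/N=3/4$.

\subsection{Targets at and below the threshold}
If $\mu(h)$ is comparable to $\sqrt h\,(\ln(1/h))^{-p}$ near zero, then the bias can be removed exactly when $p>1/2$. Below the threshold the bias persists, but it can decay with the gain faster than $1/\vartheta$.

\begin{corollary}
Let $\mu(h)=Lh^\beta$ with $0<\beta<1/2$. For every admissible pair there is a $c>0$ such that $\Elo\ge c\,\vartheta^{-(1+\beta)/(1-2\beta)}$ for all large $\vartheta$. The law~\eqref{power} has $\Eup=O(\vartheta^{-(1+\beta)/(1-2\beta+2a\beta)})$, which approaches the same exponent as $a\to0$.
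\end{corollary}

\begin{proof}
The upper bound follows from~\eqref{Rpower} and Theorem~\ref{T1}(i). For the lower bound, put $r=c\,\vartheta^{-(1+\beta)/(1-2\beta)}$. For large $\vartheta$ we have $2r\le\min\{r_0,\nu/g,\kappa^{-1/2}\}$. Suppose that $\Elo<r$. By Lemma~\ref{Ltrap}, $|b(y)|>(L/(2gy))^{1/\beta}$ for all $y\in[r,2r]$. Then~\eqref{budget} gives
\[
\max_{[0,1]}S\ge c'\vartheta^{-1-1/\beta}r^{2-1/\beta}=c'c^{\,2-1/\beta},
\]
where $c'>0$ depends only on $\kappa,L,\beta,k$. This is false for small $c$.
\end{proof}

\section*{Conclusions}
Within the family~\eqref{law}, the rotational term of the Lie bracket system decides whether a fixed law can follow a moving target without bias. For the squared distance cost, this is possible exactly under condition~\eqref{dini}, and the optimal error exponent for $\beta$-H\"older velocities is $\beta$ when $1/2<\beta<1$. The laws that achieve it require the minimal value of the cost and a turning rate proportional to $\omega$. We have not determined whether the order $\omega^{-\beta}$ is attained without any loss in the exponent, nor the best exponent for a fixed $k$ when $\beta>1-1/N$.

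\section*{Appendix A. Proof of Theorem~\ref{T1}(i)}

\noindent\emph{Step 0. Reduction to one annulus.}
We prove the following statement for each $R>2B_{16}$.

\medskip\noindent
(P) There are $\omega_0,T>0$ such that, for all $\omega\ge\omega_0$ and $\gamma\in\Gamma(\nu,\mu)$, every solution with $\rho\le R$ at a time $t_1$ satisfies $\rho<3R/2$ for all $t\ge t_1$, and $\rho\le R/2$ at some time in $[t_1,t_1+T]$.

\medskip\noindent
This implies the theorem. By (A), there is an integer $m$ such that $\rho\le2^mR$ whenever $|\xi|\le r_0$. Applying (P) with the radii $2^mR,\dots,2R,R$, we see that, for large $\omega$, every solution is bounded and satisfies $|\xi|\le\rho<3R/2$ after a time independent of $\omega$, $\gamma$ and $t_0$. Now let $R\downarrow2B_{16}$. If $B_{16}=0$, then (P) holds for all $R>0$, which also gives practical uniform stability and boundedness.

To prove (P), choose $R'$ with $\max\{B_{16},2R/5\}<R'<R/2$, and put $I=[R',4R']$. This interval is disjoint from $\mathcal R_{16}$ and contains $[R/2,3R/2]$ in its interior. For large $\omega$, Lemma~\ref{Lav} applies while $R/2\le\rho(t,\xi)\le3R/2$, and then $\rho(t,\eta)=\rho(t,\xi)+O(\omega^{-1/2})$ lies in $I$. In Steps 1 and 2, $\rho$, $q$ and $b=b(\rho)$ are evaluated at $(t,\eta)$. By (A),
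\[
\nabla(\rho^2/2)=q,\qquad|\partial_t(\rho^2/2)|\le g\rho^2/16\le g|q|^2/16 .
\]

\medskip\noindent\emph{Step 1. The case $gR'>2\nu$.}
Take $V=\rho^2/2$. Since $\nu\le g|q|/2$, equation~\eqref{lie} gives
\[
\dot V\le-g|q|^2+\nu|q|+\tfrac1{16}g|q|^2+O(\omega^{-1/2})\le-\tfrac7{16}gR'^2+O(\omega^{-1/2}).
\]

\medskip\noindent\emph{Step 2. The case $gR'\le2\nu$.}
Now $I\subset(0,16\nu/g]$. As $I$ does not meet $\mathcal R_{16}$, all $r\in I$ satisfy
\begin{equation}\label{good}
r|b(r)|>16\nu,\qquad\mu\big(1/|b(r)|\big)<gr/16 .
\end{equation}
So $b$ has a constant sign $\varsigma$ on $I$. Put $h=1/\min_I|b|$. Then
\begin{equation}\label{small}
\nu\le|b||q|/16,\qquad\mu(h)\le gR'/4\le g|q|/4,\qquad1/h\le|b| .
\end{equation}
Let $v(t)=(\gamma(t+h)-\gamma(t))/h$. We have $|v|\le\nu$, $|v-\dot\gamma|\le\mu(h)$ and $|\dot v|\le\mu(h)/h$. Define
\[
V=\int_R^{\rho}|b(r)|\,r\,dr-\varsigma\ip{iv}{\eta}.
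\]
Up to sign, this is a stream function for the sum of the rotational term and $-v$. Indeed, $\nabla V=\varsigma(bq-iv)$, and~\eqref{lie} can be written as
\[
\dot\eta=-i\,(bq-iv)-gq+(v-\dot\gamma)+\Delta .
\]
The first term on the right is orthogonal to $\nabla V$. With $Q=g|b||q|^2$, it follows from~\eqref{small} and $|\eta|\le|q|$ that
\begin{align*}
\dot V&\le-Q+g\nu|q|+(|b||q|+\nu)\,\mu(h)+\tfrac1{16}Q+|\eta|\,\frac{\mu(h)}h+O(\omega^{-1/2})\\
&\le-Q\Big(1-\frac1{16}-\frac{17}{64}-\frac1{16}-\frac14\Big)+O(\omega^{-1/2})=-\frac{23}{64}\,Q+O(\omega^{-1/2}).
\end{align*}
By~\eqref{good}, $Q\ge16g\nu R'$.

\medskip\noindent\emph{Step 3. Proof of (P).}
In both cases, for large $\omega$ and while $R/2\le\rho(t,\xi)\le3R/2$, the function $V$ is bounded and decreases at a positive rate. The bound and the rate do not depend on $\omega$ or $\gamma$. Moreover, every value of $V$ on $\rho(t,\xi)=3R/2$ exceeds every value on $\rho(t,\xi)=R$. This is clear in Step~1. In Step~2, \eqref{good} gives $V\ge8\nu R-\frac32\nu R-o(1)$ on the first set, while $V\le\nu R+o(1)$ on the second. Hence a solution cannot pass from $\rho=R$ to $\rho=3R/2$. In particular it is bounded and exists for all later times. It cannot stay in the annulus longer than a fixed time $T$, so it reaches $\rho\le R/2$ within that time.\hfill$\square$

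\section*{Appendix B. Proof of Theorem~\ref{T3}(ii)}

At small distances the rotation is much faster than the contraction. The difficulty is that its higher-order corrections could outweigh the contraction. We show that the symmetries of the system prevent this.

\medskip\noindent\emph{Step 0. Scaling.}
For $R>0$, put $\xi=R\zeta$, $\tau=\omega t$, and
\[
\delta=(\kappa R^2)^{1/(2\beta)},\qquad\varepsilon=\sqrt{\frac{\kappa\vartheta}{\omega\delta}},\qquad W(\tau)=\frac{\delta^{1-\beta}}{\sqrt\kappa\,\vartheta}\,\dot\gamma(\tau/\omega).
\]
Let a prime denote $d/d\tau$. Since $1-a=1/(2\beta)$, the closed loop with the law~\eqref{power} becomes
\begin{equation}\label{scaled}
\zeta'=\varepsilon f(\zeta,\tau,\delta)-\varepsilon^2W(\tau),\qquad f=\sqrt\alpha\,|\zeta|^a\sin\big(\tau+2\beta\delta|\zeta|^{1/\beta}\big)\,e^{i\tau/k}.
\end{equation}
Let $\hat W(\tau)$ be the mean of $W$ over $[\tau,\tau+\varepsilon^{-2}]$. In the time $t$, this interval has length $\delta/(\kappa\vartheta)$. Therefore
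\begin{equation}\label{moll}
|\hat W|\le\frac{\nu\,\delta^{1-\beta}}{\sqrt\kappa\,\vartheta},\qquad|W-\hat W|\le M\delta,\qquad|\hat W'|\le\varepsilon^2M\delta,\qquad M=\frac{L}{\sqrt\kappa\,\vartheta\,(\kappa\vartheta)^\beta}.
\end{equation}

\medskip\noindent\emph{Step 1. Averaging of order $n$.}
Fix $n\ge3$, and replace $W$ in~\eqref{scaled} by a constant $w$. Following the usual averaging procedure~\cite{SVM}, we look for
\[
U=\eta+\sum_{l=1}^n\varepsilon^lU_l(\eta,\tau,w,\delta),\qquad X=\sum_{l=1}^n\varepsilon^lX_l(\eta,w,\delta),
\]
where each $U_l$ is $2\pi k$-periodic in $\tau$ with zero mean, such that
\begin{equation}\label{hom}
\partial_\tau U+D_\eta U\,X=\varepsilon f(U,\tau,\delta)-\varepsilon^2w+O(\varepsilon^{n+1}).
\end{equation}
At order $\varepsilon^l$, this equation prescribes $\partial_\tau U_l+X_l$ in terms of lower orders. So all $U_l$ and $X_l$ exist, are unique, and are smooth for $\eta\ne0$. The remainder is uniform for $1/8\le|\eta|\le8$, $|w|\le1$ and $0\le\delta\le1$. We have $X_1=0$, and the computation in Lemma~\ref{Lav} gives
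\[
X_2=-2\delta\eta-i\,\frac ak\,|\eta|^{-1/\beta}\eta-w .
\]
Put $Y=\varepsilon^{-2}X$, and let $Y^0(\eta,w,\varepsilon)$ be its value at $\delta=0$. Then
\begin{equation}\label{YY}
Y=Y^0-2\delta\eta+O(\delta\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 2. Reversing symmetries.}
For $j\in\mathbb Z$, consider the reflection $P_j\zeta=\lambda_j\bar\zeta$ with $\lambda_j=(-1)^je^{i\pi j/k}$. As $\lambda_j=e^{i\pi j(k+1)/k}$, there are exactly $N$ distinct such reflections. From $\sin(j\pi-\tau)=(-1)^{j+1}\sin\tau$ we get
\[
f(P_j\zeta,\tau,0)=-P_jf(\zeta,j\pi-\tau,0).
\]
Hence, for $\delta=0$, the functions $P_jU(P_j\eta,j\pi-\tau,-P_jw)$ and $-P_jX(P_j\eta,-P_jw)$ also solve~\eqref{hom}, with the same normalization. By uniqueness,
\[
Y^0(P_j\eta,-P_jw,\varepsilon)=-P_jY^0(\eta,w,\varepsilon).
\]
Let $\ell_j=\{w:P_jw=-w\}$. These are $N$ distinct lines through the origin. If $w\in\ell_j$, then $P_j$ maps the orbits of $Y^0(\cdot,w,\varepsilon)$ to orbits, reversing their direction.

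\medskip\noindent\emph{Step 3. An approximate first integral.}
For $w=0$ and $\varepsilon=0$, the field $Y^0$ is a rotation with nonzero angular velocity. Thus, for small $|w|+\varepsilon$, its orbit through a point $\eta=re^{i\phi}$ with $1/4\le r\le4$ is a graph $\phi'\mapsto\mathcal P(\phi')e^{i\phi'}$ over $|\phi'-\phi|\le8\pi$. Define
\[
H(\eta,w,\varepsilon)=\frac1{2\pi}\int_\phi^{\phi+2\pi}\mathcal P(\phi')\,d\phi' .
\]
This function is smooth, does not depend on the choice of $\phi$ modulo $2\pi$, and satisfies $H(\eta,0,0)=|\eta|$. Along an orbit,
\[
\frac{dH}{d\phi}=\frac{\mathcal P(\phi+2\pi)-\mathcal P(\phi)}{2\pi}.
\]
Suppose that $w\in\ell_j$. By Step~2 and uniqueness of orbits, $\mathcal P$ is even about each angle at which the orbit crosses the axis of $P_j$. These angles are $\pi$ apart, so $\mathcal P$ is $2\pi$-periodic. This is the classical argument for closed orbits of reversible systems, see~\cite{LR}. Consequently, the smooth function $w\mapsto\ip{\nabla_\eta H}{Y^0}$ vanishes on $N$ distinct lines through the origin. A homogeneous polynomial of degree less than $N$ that vanishes on these lines is zero. Taylor's formula in $w$ therefore gives
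\begin{equation}\label{defect}
|\ip{\nabla_\eta H}{Y^0}|\le K_n|w|^N .
\end{equation}
Here and below, $K_n$ denotes constants that depend only on $n,k,\beta$.

The function $H(\eta,w,0)$ is determined by $X_2$ and does not depend on $n$. Hence there is a $K_0=K_0(k,\beta)$ such that, for $1/3\le|\eta|\le2$ and for $|w|+\varepsilon$ below a threshold depending on $n$,
\begin{equation}\label{Hb}
|\nabla_wH|\le K_0,\qquad|\nabla_\eta H|\le2,\qquad\ip{\nabla_\eta H}{\eta}\ge\tfrac14,\qquad\big|H-|\eta|\big|\le\tfrac1{20}.
\end{equation}

\medskip\noindent\emph{Step 4. Decay of $H$.}
Consider a solution of~\eqref{scaled} while $1/2\le|\zeta|\le3/2$. For small $\varepsilon$ and $|\hat W|\le1$, the equation $\zeta=U(\eta,\tau,\hat W(\tau),\delta)$ defines a $C^1$ function $\eta(\tau)$ with $|\eta-\zeta|\le1/20$. Differentiating this equation and using~\eqref{hom}, we find
\[
D_\eta U\,(\eta'-\varepsilon^2Y)=\varepsilon^2(\hat W-W)-D_wU\,\hat W'+O(\varepsilon^{n+1}).
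\]
Since $D_\eta U=\mathrm{Id}+O(\varepsilon)$ and $D_wU=O(\varepsilon)$, the bounds~\eqref{moll} give, for small $\varepsilon$,
\[
|\eta'-\varepsilon^2Y|\le\varepsilon^2\big(2M\delta+K_n\varepsilon^{n-1}\big).
\]
Combining this with \eqref{YY}, \eqref{defect} and~\eqref{Hb}, we obtain, for small $|\hat W|+\varepsilon$,
\begin{equation}\label{decay}
\frac{d}{d\tau}H(\eta,\hat W,\varepsilon)\le\varepsilon^2\Big(-\frac\delta2+(4+K_0)M\delta+K_n\big(\delta\varepsilon+|\hat W|^N+\varepsilon^{n-1}\big)\Big).
\end{equation}

\medskip\noindent\emph{Step 5. Choice of the parameters.}
Choose $\vartheta_0$ so that $(4+K_0)M\le1/4$ and $B_{16}=0$ for all $\vartheta\ge\vartheta_0$. This is possible by~\eqref{moll} and~\eqref{Rpower}, and $\vartheta_0$ does not depend on $n$. Fix $\vartheta\ge\vartheta_0$ and $\beta'\in(0,\beta)$. Put $p=1-\beta'/\beta$, and take $n$ with $(n-1)p>2$.

Since $N(1-\beta)>1$, the first bound in~\eqref{moll} shows that $|\hat W|^N=o(\delta)$ as $\delta\to0$. So there is an $R_*>0$ such that, for all $R\le R_*$, we have $\delta\le1$ and $K_n|\hat W|^N\le\delta/16$, and $|\hat W|$ is as small as Steps 3 and 4 require.

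Let $R_\omega=\kappa^{-1/2}\omega^{-\beta'}$. For $R\ge R_\omega$ we have $\delta\ge\omega^{p-1}$ and $\varepsilon^2\le\kappa\vartheta\omega^{-p}$. Thus $\varepsilon\to0$ and $\varepsilon^{n-1}=o(\omega^{-1})=o(\delta)$ as $\omega\to\infty$, uniformly in such $R$. It follows from~\eqref{decay} that, for all large $\omega$, all $R\in[R_\omega,R_*]$ and all $\gamma\in\Gamma(\nu,\mu)$,
\[
\frac{dH}{dt}\le-\frac{\omega\varepsilon^2\delta}{8}=-\frac{\kappa\vartheta}{8}\qquad\text{while }\ \frac R2\le|\xi|\le\frac{3R}2 .
\]

\medskip\noindent\emph{Step 6. Conclusion.}
In this annulus $\big|H-|\xi|/R\big|\le1/10$. As in Step~3 of Appendix~A, a solution with $|\xi|\le R$ therefore never reaches $|\xi|=3R/2$ afterwards, and it reaches $|\xi|\le R/2$ in finite time. By Theorem~\ref{T1}(i), for large $\omega$ every solution with $|\xi(t_0)|\le r_0$ enters the disc $|\xi|\le R_*$. After finitely many halvings of the radius it enters the disc $|\xi|\le R_\omega$, and from then on $|\xi|<3R_\omega/2$. Hence $E(\omega)\le\frac32\kappa^{-1/2}\omega^{-\beta'}$ for all large $\omega$.\hfill$\square$

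\end{document}
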